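\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\scshape Sample Complexity of Genetic Relatedness from Individual-Level and Summary Data under Gaussian Designs with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic relatedness is estimated from individual-level data on binary or continuous traits, or from summary statistics and a reference panel. The theory for each data type has been built one parameter and one sparsity assumption at a time. This paper compares the data types themselves. The genotypes are Gaussian with an unknown covariance matrix, and the comparison needs no condition on dimension, sparsity or condition number. We first consider standardized continuous traits and liability threshold traits, with heritabilities bounded away from one and known bounded thresholds. We prove that individual-level data give the same minimax rate as summary statistics with a reference panel of the same size, up to constant factors in the error and the sample size. This holds for every Hilbert space valued parameter over every parameter set. For logistic traits from independent samples, with bounded intercepts and genetic variances, individual-level data are at least as informative as summary data in the same sense. They add no more than two noisy numbers per trait, and neither comparison can be reversed. The results are not consequences of Le Cam equivalence, which we show to fail. As an application, under bounded eigenvalues and in the usual range of $k$, the genetic covariance of two threshold traits has minimax rate $n^{-1/2}+k\log p/n$ when only one trait is $k$-sparse.

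\bigskip
\noindent\emph{KEY WORDS}: Comparison of experiments; Functional estimation; Genetic correlation; Linkage disequilibrium; Summary statistics.
\end{abstract}

\section{Introduction}

Genome-wide association studies (GWAS) show that many pairs of complex traits depend on overlapping sets of variants. The genetic covariance and the genetic correlation measure this overlap, and they are estimated from data of quite different kinds. A trait may be continuous or a disease status. The analyst may hold each subject's genotypes, or only marginal association statistics and a reference panel from which linkage disequilibrium (LD) has to be learned.

Each situation has its own methods. For summary statistics these include LD score regression (Bulik-Sullivan et al., 2015) and Gaussian likelihoods (Zhu and Stephens, 2017). For individual-level data, Lee et al.\ (2012) used mixed models and Guo et al.\ (2019) used sparse linear regression. Weissbrod et al.\ (2018) studied binary traits on the liability scale. Ma et al.\ (2022) defined genetic relatedness through a pair of logistic regressions and developed debiased estimators for the case where both are sparse. They motivated their approach by two concerns: summary statistic methods may be unreliable in high dimensions, and methods for continuous traits may lose power on binary ones.

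These concerns are about particular methods. Behind them lie two questions about the data. Can anything be learned at a faster rate from individual-level data than from summary data? Does a binary trait pose a harder problem than a continuous one? The answers could depend on the target parameter and on the genetic architecture. They could also depend on what is known about LD, since an unknown covariance matrix changes the minimax rates of high-dimensional inference (Cai and Guo, 2017; Verzelen and Gassiat, 2018).

We study these questions for genotypes $X\sim N(0,\Sigma)$ in $\R^p$ with $\Sigma$ unknown. With $h(u)=e^u/(1+e^u)$, the logistic model of Ma et al.\ (2022) is
\begin{equation}\label{logit}
P(y=1\mid X)=h(\alpha_1+X^\top\beta),\qquad P(w=1\mid X)=h(\alpha_2+X^\top\gamma).
\end{equation}
The linear model for standardized traits is
\begin{equation}\label{linear}
Y=X^\top\beta+\epsilon_1,\qquad W=X^\top\gamma+\epsilon_2,\qquad \mathrm{Var}(Y)=\mathrm{Var}(W)=1,
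\end{equation}
where the errors are centred, jointly normal and independent of $X$. The liability threshold model records only
\begin{equation}\label{thresh}
y=1\{Y>t_1\},\qquad w=1\{W>t_2\}.
\end{equation}
In each model the genetic variances are $\rho_1^2=\beta^\top\Sigma\beta$ and $\rho_2^2=\gamma^\top\Sigma\gamma$, the genetic covariance is $\beta^\top\Sigma\gamma$, and the genetic correlation is $\beta^\top\Sigma\gamma/(\rho_1\rho_2)$. In (\ref{linear}) and (\ref{thresh}) the $\rho_j^2$ are the heritabilities, and they are unknown.

For (\ref{linear}) and (\ref{thresh}), with heritabilities bounded away from one and known bounded thresholds, the answer to both questions is no. Continuous traits, threshold traits, and summary statistics with an equally large panel yield the same minimax rates, up to constant factors in the error and the sample size. The constants do not depend on $p$, on the parameter set or on the target, which may be any function of $(\beta,\gamma,\Sigma)$ with values in a separable Hilbert space. For (\ref{logit}), with independent samples and bounded $\alpha_j$ and $\rho_j$, individual-level data can do strictly better than summary data. Their whole advantage is covered by root-$n$ measurements of $\alpha_j$ and $\rho_j$.

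Earlier comparisons treat specific problems. Lin and Zeng (2010) compared summary and individual-level data in meta-analysis of fixed dimension. Li et al.\ (2022) obtained minimax rates for a sparse coefficient vector from summary statistics and a panel; see also Knight and Duan (2023). The loss they find grows with the signal-to-noise ratio and with the ratio of study size to panel size, both of which are bounded here. Kong and Valiant (2018) and Chen et al.\ (2024) carried particular moment estimators from linear to binary regression. They rely on the fact, due to Brillinger (1982), that $\Cov(X,y)$ is proportional to $\Sigma\beta$.

Statements about all problems at once usually come from Le Cam equivalence (Brown and Low, 1996; Nussbaum, 1996; Grama and Nussbaum, 1998; Ray and Schmidt-Hieber, 2018). Those results concern models in which the whole parameter can be estimated accurately. Here neither $\beta$ nor $\Sigma$ need be estimable, and Le Cam equivalence is false. We compare quadratic risks instead.

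Throughout, $M\ge2$ is fixed, and $c,C$ are positive constants that depend only on $M$ unless stated otherwise. We write $\|\cdot\|$ for Euclidean and Hilbert norms and $\|\beta\|_0$ for the number of nonzero entries. Inequalities between symmetric matrices are in the positive semidefinite order, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Comparison of Data Types}

\subsection{Individual-Level and Summary Data}

Each trait is measured on $n$ unrelated individuals whose genotypes are observed. As in Ma et al.\ (2022), there are two sampling schemes.

\textbf{Scenario (I): Independent samples.} No individual is measured for both traits.

\textbf{Scenario (II): Overlapping samples.} Any known number of individuals are measured for both traits.

The resulting experiments are denoted by $\cB_n$ for the logistic model, $\cL_n$ for the linear model and $\cT_n$ for the threshold model.

The summary experiment $\cS_n$ consists of the independent observations
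\begin{equation}\label{summary}
z_1\sim N(\mu_1,\Sigma/n),\qquad z_2\sim N(\mu_2,\Sigma/n),\qquad \widetilde X_1,\dots,\widetilde X_n\sim N(0,\Sigma).
\end{equation}
The $z_j$ follow the usual Gaussian model for marginal statistics, and the $\widetilde X_i$ form the reference panel. For linear and threshold traits, $\mu_1=\Sigma\beta$ and $\mu_2=\Sigma\gamma$. For logistic traits, Stein's identity gives
\begin{equation}\label{stein}
\mu_1=\Cov(X,y)=a_1\Sigma\beta,\qquad \mu_2=\Cov(X,w)=a_2\Sigma\gamma,\qquad a_j=Eh'(\alpha_j+\rho_jZ),
\end{equation}
where $Z\sim N(0,1)$. In the logistic case we also use the experiment $\cS_n^+$. It adds to $\cS_n$ independent observations $N(\alpha_j,1/n)$ and $N(\rho_j,1/n)$ for $j=1,2$.

Let $\theta$ collect the model parameters and let $\Theta$ be any set of values of $\theta$. Assumptions such as sparsity, banded LD or a relation between effect sizes and LD are expressed through $\Theta$. A quantity is called known if it is constant on $\Theta$.

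\subsection{The Risk Ordering and the Main Idea}

\begin{definition}\label{order}
For sequences of experiments, write $\cE\preceq\cF$ if for every $\varepsilon>0$ there is an integer $K$, depending only on $\varepsilon$ and $M$, with the following property. Let $n\ge1$, $N\ge Kn$, $p$ and $\Theta$ be arbitrary, and let $T$ map $\Theta$ into the unit ball of a separable Hilbert space. Then for every estimator $\widehat T$ in $\cE_n$ there is an estimator $\widetilde T$ in $\cF_N$ such that
\begin{equation}\label{dom}
E_\theta\|\widetilde T-T(\theta)\|^2\le E_\theta\|\widehat T-T(\theta)\|^2+\varepsilon\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{definition}

This is an approximate version of the less noisy order of K\"orner and Marton (1977), in the $\chi^2$ form of Makur and Polyanskiy (2018).

It is easy to pass from individual-level data to summary data. The difficulty is in the other direction. In the linear model,
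\[
X\mid Y\sim N(Y\mu_1,\ \Sigma-\mu_1\mu_1^\top).
\]
Linear combinations of $z_1$ and the panel can produce this mean. They can also add variance in the unknown direction $\mu_1$, but they cannot remove it. Nor can one expand around a fixed genotype distribution, because two laws $N(0,\Sigma)$ in the model may be nearly singular.

Our method is to place one phenotyped individual in a pool of $D$ Gaussian rows. The law of the pool is invariant under rotations that mix its rows, whatever $\Sigma$ is. We may therefore condition on the pool and regard the phenotyped individual as a random combination of the rows. This gives a regression in dimension $D$ whose covariate, the vector of mixing weights, has a \emph{known} distribution. In that regression a trait value is worth no more than a very noisy linear measurement on the whole pool. We exchange the individuals for such measurements one at a time. The pool starts with excess variance along $\mu_1$, so that after all the exchanges it can still be generated from summary data.

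Rotations and rejection sampling also appear in the reductions of Brennan and Bresler (2020). They obtain negative spikes by inverting a Wishart matrix, which requires more samples than dimensions. The exchange of observations one at a time is Lindeberg's device.

\section{Theoretical Properties}

\subsection{Risk Comparison and Minimax Rates}

We impose the following conditions on every $\theta\in\Theta$.

\smallskip
\noindent\textbf{(A1)} The genotype vectors are independent $N(0,\Sigma)$, and $\Sigma$ is positive definite.

\smallskip
\noindent\textbf{(A2)} For linear and threshold traits, $\rho_j^2\le1-1/M$, and the thresholds are known with $|t_j|\le M$. Under Scenario (II), the correlation of $Y$ and $W$ is also known, and the covariance matrix of $(\epsilon_1,\epsilon_2)$ is at least $I_2/M$.

\smallskip
\noindent\textbf{(A3)} For logistic traits, $|\alpha_j|\le M$ and $\rho_j\le M$.

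\smallskip
None of these conditions restricts $p$, the eigenvalues of $\Sigma$ or the number of causal variants.

\begin{theorem}[Linear and Threshold Traits]\label{thm.lin}
Suppose (A1) and (A2) hold. Under either scenario, $\cE\preceq\cF$ for all $\cE,\cF\in\{\cL,\cT,\cS\}$.
\end{theorem}

A pair consisting of one continuous and one threshold trait lies between $\cT$ and $\cL$, so it is covered as well.

\begin{theorem}[Logistic Traits]\label{thm.log}
Suppose (A1) and (A3) hold. Under Scenario (I),
\[
\cS\preceq\cB\preceq\cS^+.
\]
In particular, if the $\alpha_j$ and $\rho_j$ are known, then $\cS\preceq\cB\preceq\cS$.
\end{theorem}

The proofs of $\cS\preceq\cT$ and $\cS\preceq\cB$ use only an independent panel and, for each trait, the genotype total of the cases minus that of the controls. Under Scenario (I), both theorems therefore also hold for these actual statistics in place of the Gaussian vectors in (\ref{summary}).

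The additive error in (\ref{dom}) does not prevent the transfer of fast rates, because $T$ may depend on $n$. For any target $T$, define the minimax rate in probability by
\[
\delta^*(\cE_n)=\inf\Big\{\delta>0:\ \text{some $\widehat T$ in $\cE_n$ has }\sup_{\theta\in\Theta}P_\theta\big(\|\widehat T-T(\theta)\|>\delta\big)\le\tfrac14\Big\}.
\]

\begin{theorem}[Minimax Rates]\label{thm.rate}
Let $\cE\preceq\cF$ be any of the relations in Theorems \ref{thm.lin} and \ref{thm.log}, under the conditions stated there. There is $K$, depending only on $M$, such that
\[
\delta^*(\cF_N)\le30\,\delta^*(\cE_n)\qquad\text{whenever }N\ge Kn.
\]
This holds for all $n$, $p$ and $\Theta$, and for every $T$, bounded or not, with values in a separable Hilbert space.
\end{theorem}

The target may be the genetic covariance or correlation, the heritability of a region, a single effect or the whole vector $\beta$. Taking $T$ to be an indicator shows that the sample size needed to test any two composite hypotheses transfers in the same way. So does the sample size needed to recover the set of causal variants. For linear and threshold traits, one may thus prove an upper bound in whichever experiment is convenient and a lower bound in another.

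\subsection{Genetic Covariance with One Sparse Trait}

We illustrate this with a problem in which the second trait may be fully polygenic. Let $\Theta(k)$ consist of all parameters with
\[
\|\beta\|_0\le k,\qquad M^{-1}I\le\Sigma\le MI,
\]
that satisfy (A2), or (A3) in the logistic case. Put $\delta_n=n^{-1/2}+k\log p/n$.

\begin{theorem}[One Sparse Trait]\label{thm.sparse}
Suppose (A1) holds under Scenario (I), and fix $0<\tau<1/2$. Suppose that $p\ge C$, $1\le k\le p^\tau$ and $k\log p\le cn$, where constants may depend on $M$ and $\tau$. Then the following hold over $\Theta(k)$.
\begin{enumerate}
\item (Estimation) For linear and threshold traits and $T=\beta^\top\Sigma\gamma$,
\[
\delta^*(\cL_n)\asymp\delta^*(\cT_n)\asymp\delta^*(\cS_n)\asymp\delta_n.
\]
\item (Testing) For logistic traits, each of $\cB_n$ and $\cS_n$ admits a test of $\beta^\top\Sigma\gamma=0$ against $|\beta^\top\Sigma\gamma|\ge C\delta_n$ with both error probabilities at most $1/4$.
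\end{enumerate}
\end{theorem}

No sparsity is required of $\gamma$ or $\Sigma^{-1}$. The test of Ma et al.\ (2022) needs both traits to be sparse, although it allows sub-Gaussian genotypes. Our upper bound in $\cL_n$ is a direct use of the balancing weights of Javanmard and Montanari (2014) and Athey et al.\ (2018). That argument needs errors that are independent of the design, which are not available for binary traits or summary data. Theorem \ref{thm.rate} removes the need for them.

\subsection{Limits of the Comparison}

The next result shows that neither relation in Theorem \ref{thm.log} can be reversed, and that Theorem \ref{thm.lin} cannot be strengthened to Le Cam equivalence.

\begin{theorem}[Impossibility Results]\label{thm.neg}
Suppose (A1) holds with $\Sigma=I$, under Scenario (I).
\begin{enumerate}
\item There is a logistic parameter set satisfying (A3), with both prevalences equal to $1/2$, on which the genetic covariance takes two fixed values. It is consistently estimable from $\cB_n$, uniformly in $p\ge2$. It is not consistently estimable from $\cS_N$ if $N=o(\sqrt p)$.
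\item There is a logistic parameter set satisfying (A3) on which $\rho_1^2\in\{0,1\}$ is consistently estimable from $\cS_n^+$, uniformly in $p$, but not from $\cB_N$ if $N=o(\sqrt p)$.
\item In the linear model let $\gamma=0$ and $\|\beta\|^2\le1/2$. Suppose $n\to\infty$ and $n\le N=o(p)$. For every randomized procedure that simulates $\cL_n$ from $\cS_N$, the worst-case total variation error tends to one.
\end{enumerate}
\end{theorem}

In Part 1, a polygenic background changes the shape of the risk curve of a major variant, and the logistic assumption makes this change informative. Under the threshold model the curve keeps its probit shape. This explains why the extra observations appear in Theorem \ref{thm.log} but not in Theorem \ref{thm.lin}.

Condition (A1) cannot simply be replaced by sub-Gaussianity. Let $X=\xi G$, where $G\sim N(0,I)$ and $\xi^2$ is independently uniform on $\{1/2,3/2\}$. In the linear model,
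\[
E(Y^2\|X\|^2/p)=1+\rho_1^2\{1/4+5/(2p)\},
\]
so the heritability is root-$n$ estimable for every $p$. By the calculation in the proof of Part 1, it is not consistently estimable from $\cS_n$ when $n=o(\sqrt p)$.

\section{Discussion}

Under (A1) and (A2), the choice among continuous traits, threshold traits and summary data affects the sample complexity only through constants. Under the logistic model, any further advantage of individual-level data is accounted for by two scalars per trait.

The results have practical limits. The panel must be comparable in size to the study, and real panels are often smaller. We have not optimized $K$, and a constant factor can matter where a rate changes at a critical value of $p/n$. The passage from individual-level to summary data is explicit. In the other direction the estimator comes from a minimax theorem, and we make no claim about its computational cost. Sharp constants, small panels and discrete genotypes are not treated here.

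\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{Conference on Learning Theory}.

Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.

Bulik-Sullivan, B. et al. (2015). An atlas of genetic correlations across human diseases and traits. \emph{Nat. Genet.} 47, 1236--1241.

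Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111, 167--214.

Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. \emph{J. Amer. Statist. Assoc.} 114, 358--369.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

Knight, P. and Duan, R. (2023). Multi-task learning with summary statistics. arXiv:2307.02388.

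Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland.

Lee, S. H. et al. (2012). Estimation of pleiotropy between complex diseases using single-nucleotide polymorphism-derived genomic relationships and restricted maximum likelihood. \emph{Bioinformatics} 28, 2540--2542.

Li, S., Cai, T. T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. \emph{Biometrika} 97, 321--332.

Ma, R., Guo, Z., Cai, T. T. and Li, H. (2022). Statistical inference for genetic relatedness based on high-dimensional logistic regression. arXiv:2202.10007.

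Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64. arXiv:1609.06877.

Nemirovski, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11, 2241--2259.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1. arXiv:1608.01824.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.

Weissbrod, O., Flint, J. and Rosset, S. (2018). Estimating SNP-based heritability and genetic correlation in case-control studies directly and with summary statistics. \emph{Am. J. Hum. Genet.} 103, 89--99.

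Zhu, X. and Stephens, M. (2017). Bayesian large-scale multiple regression with summary statistics from genome-wide association studies. \emph{Ann. Appl. Stat.} 11, 1561--1592.
\par}

\newpage
\begin{center}{\Large Supplement}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Comparison Results}

\subsection{Preliminaries}

In this section $\Theta$ may be any index set on which the model parameters are functions, and $\|T\|\le1$. For a finitely supported prior $\nu$, the Bayes risk and the \emph{gain} of an experiment are
\[
r(\cE)=E\|T-E(T\mid\text{data})\|^2\le1,\qquad \Gamma=E\|E(T\mid\text{data})-ET\|^2.
\]
A further observation lowers the Bayes risk by its expected gain under the current posterior. We use four lemmas, which are proved in Section \ref{aux}.

\begin{lemma}\label{lem.bayes}
For dominated experiments, (\ref{dom}) can be achieved for every $\widehat T$ if and only if $r(\cF_N)\le r(\cE_n)+\varepsilon$ for every finitely supported prior.
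\end{lemma}

The experiments in the theorems are dominated, so we work with Bayes risks from now on. The relation $\preceq$ is transitive. It is preserved by products, because we may condition on one factor and apply it to the posterior. If $\cE_n$ can be simulated from $\cF_N$ with total variation error $d_\theta$, then $r(\cF_N)\le r(\cE_n)+4E_\nu d_\theta$.

For $q\in\{1,2\}$ traits, let $\cS[\Omega]$ be the experiment (\ref{summary}) with the same means and with covariance $\Omega=\Omega(\theta)$ in place of $\Sigma$.

\begin{lemma}\label{lem.sim}
(a) Let $A\in\R^{m\times q}$ be known, with $m\le N$ and $AA^\top\le NI$. From $\cS_N[\Omega]$ one can simulate exactly $m$ independent vectors with laws $N(\sum_jA_{ij}\mu_j,\Omega)$.

(b) Let $V=\mu+m^{-1/2}\Omega^{1/2}(Ue+G)$, where $e$ is a unit vector, $G\sim N(0,I-ee^\top)$ is independent of the scalar $U$, and $E|U|\le2$. Let $X_0\sim N(0,\Omega)$ be independent of $V$, and let $m\ge2n$. Then $V+(1/n-1/m)^{1/2}X_0$ is within $C\sqrt{n/m}$ of $N(\mu,\Omega/n)$ in total variation.
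\end{lemma}

Part (a) gives $\cS[\Omega]\otimes\cS[\Omega]\preceq\cS[\Omega]$ and lets us rescale the means by known bounded factors. It also applies to a random $A$ with a known law. If $E\,\mathrm{tr}(AA^\top)\le Cm$, the construction fails with probability at most $Cm/N$.

\begin{lemma}\label{lem.hell}
If $\Gamma$ and $\Gamma'$ are the gains of two experiments with densities $f_\theta$ and $f'_\theta$, then
\[
\Gamma\le2\Gamma'+72\,E_\nu\int\big(\sqrt{f_\theta}-\sqrt{f'_\theta}\big)^2.
\]
\end{lemma}

Let $x\sim N(0,I_D)$, and write $\|g\|_{L^u}=(E_x|g(x)|^u)^{1/u}$. For vectors $b=b(\theta)\in\R^D$, let $\Gamma_b(s)$ be the gain from observing $N(\sqrt s\,b,I_D)$. It is nondecreasing in $s$. Put
\[
s(\omega)=24(1+\omega^4).
\]

\begin{lemma}\label{lem.four}
Let $T$ be real, and suppose $\|b(\theta)\|^2\le\bar\zeta\le1$ for all $\theta$. For a bounded complex function $g$ and $\omega\in\R$, put $F(b)=E_x\{g(x)e^{i\omega x^\top b+\omega^2\|b\|^2/2}\}$. Then
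\[
|\Cov_\nu\{T,F(b)\}|\le4e^{\omega^2\bar\zeta/2}\,\|g\|_{L^{4/3}}\,\Gamma_b(s(\omega))^{1/2}.
\]
\end{lemma}

\subsection{The Main Comparison}

\begin{proposition}\label{core}
Let $\Omega(\theta)$ be positive definite, and let $\lambda(\theta)\in\R^p$ satisfy $\eta:=\lambda^\top\Omega^{-1}\lambda\le1/16$. Let $\alpha$ and $\kappa$ be known, with $|\alpha|\le M$ and $|\kappa|\le4M$. Let $\cA_n$ and $\cG_n$ consist of $n$ independent copies of, respectively,
\begin{align*}
(X,y):&\quad X\sim N(0,\Omega),\quad P(y=1\mid X)=h(\alpha+\kappa\lambda^\top\Omega^{-1}X);\\
(X,\xi):&\quad \xi\sim N(0,1),\quad X\mid\xi\sim N(\xi\lambda,\ \Omega+\lambda\lambda^\top).
\end{align*}
If $\kappa=0$, or if $\eta$ is known, then $\cA\preceq\cG$.
\end{proposition}

\begin{proof}
\underline{Step 1: The pool.} Let $B$ be a standard Brownian motion, let $X^0\sim N(0,\Omega)$ be independent of it, and put $X=X^0+B(2)\lambda$. For $t\in[0,1]$, call $(X,B(t))$ a \emph{row at time $t$}. A \emph{pool} is a set of independent rows at the same time. A row at time 1 is an observation of $\cG$. If $t<t'$, then given $B(t')$, the value $B(t)$ is independent of $X$ and has a known law. Hence a row at time $t'$ is as informative as $(X,B(t),B(t'))$.

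Fix $t$, and write $a=B(t)$, $\ell=2-t$ and $\Omega_\ell=\Omega+\ell\lambda\lambda^\top$. Then $X\mid a\sim N(a\lambda,\Omega_\ell)$. Define
\[
v=\lambda^\top\Omega_\ell^{-1}(X-a\lambda),\qquad \zeta=\lambda^\top\Omega_\ell^{-1}\lambda=\frac{\eta}{1+\ell\eta}.
\]
The variable $v$ is $N(0,\zeta)$ and independent of $a$. Also $\ell\zeta\le1/8$ and $\lambda^\top\Omega^{-1}X=(v+a\zeta)/(1-\ell\zeta)$.

\underline{Step 2: A labelled row produces an observation of $\cA$.} Attach to a row a label $L\in\{+,-,0\}$ with conditional probabilities
\[
\pi_\pm(a,v,\zeta)=\frac{1\{|a|\le1\}}{2\sqrt{1-\ell\zeta}}\exp\Big\{-\frac{\ell(v+a/\ell)^2}{2(1-\ell\zeta)}\Big\}\,h\Big(\pm\Big[\alpha+\kappa\frac{v+a\zeta}{1-\ell\zeta}\Big]\Big)
\]
and $\pi_0=1-\pi_+-\pi_-\ge2/5$. If $\varphi_\ell$ is the $N(0,\ell)$ density, then
\begin{equation}\label{gauss}
\frac1{\sqrt{1-\ell\zeta}}\exp\Big\{-\frac{\ell(v+a/\ell)^2}{2(1-\ell\zeta)}\Big\}=\int\varphi_\ell(\omega)e^{i\omega a/\ell}\,e^{i\omega v+\omega^2\zeta/2}\,d\omega.
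\end{equation}
Averaging over $v$ gives $P(L\ne0\mid a)=\frac12 1\{|a|\le1\}e^{-a^2/(2\ell)}$. Thus $P(L\ne0)$ does not depend on $\theta$, and it exceeds $1/5$.

Completing the square shows that, given $a$ and $L\ne0$, the law of $v$ is $N(-a\zeta,\zeta(1-\ell\zeta))$. If $\lambda\ne0$, write $X=a\lambda+\lambda v/\zeta+X_\perp$. Here $X_\perp$ is centred Gaussian, independent of $(a,v,L)$, with covariance $\Omega_\ell-\lambda\lambda^\top/\zeta$. It follows that $X\sim N(0,\Omega)$ given $L\ne0$. This is also true if $\lambda=0$. Hence, given $L\neq0$, the pair $(X,1\{L=+\})$ is exactly an observation of $\cA$.

\underline{Step 3: A label attached to a Gaussian covariate.} Let $S=s(\omega)$, where $\omega$ has density proportional to $(1+|\omega|)^{-10}$. Then $ES^2<\infty$. Take any vectors $b(\theta)\in\R^D$ with $\|b\|^2=\zeta$, and any measurable function $a(x)$ that does not depend on $\theta$. Let $\Gamma^*$ be the gain from observing $x\sim N(0,I_D)$ and a label with probabilities $\pi_\bullet(a(x),x^\top b,\zeta)$. We claim that, for every prior,
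\begin{equation}\label{ideal}
\Gamma^*\le C\,E_S\Gamma_b(S).
\end{equation}

Put $\bar\zeta=\sup_\theta\zeta$. For $|a|\le1$ there are functions $\psi_\pm$, not depending on $\theta$, such that
\begin{equation}\label{rep}
\pi_\pm(a,v,\zeta)=\int\psi_\pm(a,\omega)e^{i\omega v+\omega^2\zeta/2}d\omega,\qquad |\psi_\pm(a,\omega)|e^{\omega^2\bar\zeta/2}\le C(1+|\omega|)^{-10}.
\end{equation}
If $\kappa=0$, this follows from (\ref{gauss}) and $\ell\bar\zeta\le1/8$. If $\eta$ is known, so is $\zeta$. In that case (\ref{rep}) follows by Fourier inversion in $v$, since $\pi_\pm$ and its first ten derivatives have Lebesgue integrals at most $C$ in absolute value.

Gains add over orthonormal coordinates, so we may take $T$ real. Write $c_\bullet(x)=\Cov_\nu(T,\pi_\bullet)$ and $\bar\pi_\bullet(x)=E_\nu\pi_\bullet$. With the convention $0/0=0$,
\[
\Gamma^*=J_++J_-+J_0,\qquad J_\bullet=E_x(c_\bullet^2/\bar\pi_\bullet).
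\]
Since $c_0=-c_+-c_-$ and $\bar\pi_0\ge2/5$, we have $J_0\le5(J_++J_-)$. We bound $J_+$, and $J_-$ is treated in the same way.

The function $g=c_+/\bar\pi_+$ is bounded and vanishes where $|a(x)|>1$. It satisfies
\[
J_+=\Cov_\nu\{T,E_x(g\pi_+)\}=E_\nu E_x(g^2\pi_+).
\]
Choose $\theta$ with $E_x(g^2\pi_+)\le J_+$. On $\{|a|\le1\}$ we have $\pi_+^{-2}\le C\exp(\frac87\ell v^2+C|v|)$, where $v=x^\top b\sim N(0,\zeta)$ and $\frac87\ell\zeta\le\frac17$. By H\"older's inequality,
\[
\|g\|_{L^{4/3}}^2\le E_x(g^2\pi_+)\,\big[E_x(\pi_+^{-2}1\{|a|\le1\})\big]^{1/2}\le CJ_+.
\]
Now insert (\ref{rep}) in the first expression for $J_+$, and apply Lemma \ref{lem.four} to $g(x)\psi_+(a(x),\omega)$ for each $\omega$. This gives
\[
J_+\le CJ_+^{1/2}\int(1+|\omega|)^{-10}\,\Gamma_b(s(\omega))^{1/2}d\omega.
\]
The Cauchy--Schwarz inequality yields (\ref{ideal}).

\underline{Step 4: A label attached to a combination of rows.} Let $N\le D\le2N$. Suppose we have observed a pool of $D$ rows at time $t$, together with any other data that are independent of the pool given $\theta$. Call all of this the \emph{base data}. In this step gains are computed under the posterior given the base data, and $E$ also averages over the base data.

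Let $\mathbf a\in\R^D$ collect the observed values $B_i(t)$, and let $V(\theta)\in\R^D$ collect the values of $v$. Under $\theta$, the vector $V(\theta)$ is $N(0,\zeta I_D)$. Write
\[
V=\chi b,\qquad \|b\|^2=\zeta,\qquad\chi\ge0,
\]
so that $\chi^2$ is $\chi^2_D$ under $\theta$. If $\zeta=0$, put $b=0$; the two approximation errors below then vanish. We compare two further observations.

The first consists of an independent $x\sim N(0,I_D)$ and a label for the combination of the rows with weights $e=x/\|x\|$. The label has probabilities $\pi_\bullet(e^\top\mathbf a,e^\top V,\zeta)$. Let $\Gamma_{\rm lab}$ be its gain. Given the base data, $e^\top\mathbf a$ is a known function of $x$. So this is the observation of Step 3, except that $e^\top V$ replaces $x^\top b$. We have
\[
e^\top V-x^\top b=(e^\top b)(\chi-\|x\|).
\]
Under $\theta$ the two factors are independent, with second moments $\zeta/D$ and $2\mathrm{Var}(\chi)\le2$. Each $\sqrt{\pi_\bullet}$ is $C$-Lipschitz in $v$. Averaging over the posterior and then the base data is the same as averaging over the prior and then the data under $\theta$. Lemma \ref{lem.hell} and (\ref{ideal}) therefore give
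\begin{equation}\label{lab}
E\Gamma_{\rm lab}\le C\,E\Gamma_b(S)+C/N.
\end{equation}

The second observation draws $S$ independently and advances the pool to time $t+\Delta$, where $\Delta=S/N$. If $t+\Delta>1$, it reveals $\theta$ instead. Let $\Gamma_{\rm adv}$ be its gain given $S$. When $\theta$ is revealed, $\Gamma_b(S)\le\Gamma_{\rm adv}$. Otherwise, given $\theta$ and the base data, Gaussian conditioning shows that
\[
\Delta^{-1/2}\{B_i(t+\Delta)-B_i(t)\}_{i\le D}\sim N\big(\sqrt\Delta\,\chi b,\ (1-\Delta\zeta)I_D\big).
\]
The Kullback--Leibler divergence of this law from $N(\sqrt{\Delta D}\,b,I_D)$ is at most $\Delta(\chi-\sqrt D)^2+D\Delta^2$, and it bounds the squared Hellinger distance. Since $E(\chi-\sqrt D)^2\le2$, its mean given $S$ is at most $4S^2/N$. Also $\Delta D\ge S$. By Lemma \ref{lem.hell},
\[
E\Gamma_b(S)\le2E\Gamma_{\rm adv}+C/N.
\]
Together with (\ref{lab}), this gives a constant $c_1\in(0,1]$, depending only on $M$, such that
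\begin{equation}\label{swap}
c_1E\Gamma_{\rm lab}\le E\Gamma_{\rm adv}+C/N.
\end{equation}

\underline{Step 5: Exchanging the observations.} A \emph{trial} returns an observation of $\cA$ with probability $c_1/5$ and nothing otherwise. Fix $m\le N$. Let $S_1,S_2,\dots$ be independent copies of $S$, and put $\tau_j=(S_1+\dots+S_j)/N$. For $0\le j\le m$, let $\cH_j$ consist of $\tau_j$, of $m-j$ independent trials, and of a pool of $N+j$ rows at time $\tau_j$. If $\tau_j>1$, then $\cH_j$ reveals $\theta$. We show that, for $j<m$,
\begin{equation}\label{hyb}
r(\cH_{j+1})\le r(\cH_j)+C/N.
\end{equation}

Condition on $\tau_j=t$. If $t>1$, both risks are zero. Otherwise take as base data $m-j-1$ trials and a pool of $D=N+j+1$ rows at time $t$, and let $r_0$ be their Bayes risk. By Step 1,
\[
r(\cH_{j+1})=r_0-E\Gamma_{\rm adv}.
\]
Suppose instead that we observe $x$ and, with probability $c_1$, the label of Step 4. The Bayes risk is then $r_0-c_1E\Gamma_{\rm lab}$. From these data we can simulate $\cH_j$. Multiply the pool by an orthogonal $D\times D$ matrix that depends only on $x$ and has last row $e^\top$. The rows are independent, identically distributed centred Gaussian vectors, so the pool keeps its law under every $\theta$. The first $D-1$ new rows form the pool of $\cH_j$. The last row carries the label. By Step 2, it yields an independent trial after thinning with a known probability. Hence
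\[
r(\cH_j)\ge r_0-c_1E\Gamma_{\rm lab},
\]
and (\ref{hyb}) follows from (\ref{swap}).

If $\tau_m\le1$, then $\cH_m$ can be simulated from $\cG_{2N}$. Moreover $P(\tau_m>1)\le mES/N$. Summing (\ref{hyb}) gives
\[
r(\cG_{2N})\le r(\cH_0)+Cm/N\le r(\cA_n)+P\{\mathrm{Bin}(m,c_1/5)<n\}+Cm/N.
\]
For $m\ge10n/c_1$, Chebyshev's inequality bounds the probability by $20/(c_1m)$. Take $m$ to be a large multiple of $n$, and then $N$ to be a large multiple of $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lin}}

Since $\cT_n$ is a function of $\cL_n$, it suffices to prove $\cS\preceq\cT$ and $\cL\preceq\cS$.

\paragraph{Part I: $\cS\preceq\cT$.} Under either scenario, $\cT_N$ contains three disjoint groups of $m=\lfloor N/3\rfloor$ individuals: one for each trait and one to serve as a panel. From the first group compute
\[
V=\frac1m\sum_i(2y_i-1)X_i.
\]
Let $e$ be a unit vector whose span contains $\Sigma^{1/2}\beta$. The component of $\Sigma^{-1/2}X_i$ orthogonal to $e$ is standard Gaussian and independent of $(e^\top\Sigma^{-1/2}X_i,y_i)$. Thus $V$ has the form in Lemma \ref{lem.sim}(b), with $\mu=2\Cov(X,y)$ and $EU^2\le1$. Treat the second trait in the same way. Using two panel members as noise, we obtain the summary experiment with means $2\Cov(X,y)$ and $2\Cov(X,w)$, with total variation error $C\sqrt{n/N}$.

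For threshold traits these means are $2\varphi_1(t_j)\mu_j$. The factors are known and bounded below, so Lemma \ref{lem.sim}(a) removes them.

\paragraph{Part II: $\cL\preceq\cS$.} Consider $q$ traits measured on the same individuals. Under Scenario (I), we take $q=1$ for each trait and then use $\cS\otimes\cS\preceq\cS$. Under Scenario (II), we take $q=2$, because $\cL_n$ is part of a sample of $2n$ individuals with both traits.

Let $\Lambda$ be the known covariance matrix of the $q$ traits. It satisfies $I/M\le\Lambda\le2I$. Let $\lambda_1,\dots,\lambda_q$ be the columns of $(\mu_1,\dots,\mu_q)\Lambda^{-1/2}$. After whitening the traits, an observation is
\[
\xi\sim N(0,I_q),\qquad X\mid\xi\sim N\Big(\sum_j\xi_j\lambda_j,\ \Omega_0\Big),\qquad \Omega_0=\Sigma-\sum_j\lambda_j\lambda_j^\top.
\]
By Lemma \ref{lem.sim}(a), this experiment is $\preceq\cS[\Omega_0]$.

The matrix $(\lambda_j^\top\Sigma^{-1}\lambda_l)_{j,l}$ equals $I-\Lambda^{-1/2}\Cov(\epsilon)\Lambda^{-1/2}$, which is at most $\{1-1/(2M)\}I$. Hence $\Omega_0\ge\Sigma/(2M)$ and $\lambda_j^\top\Omega_0^{-1}\lambda_j\le2M$. Put $J=\lceil32M\rceil$. We pass from $\Omega_0$ to $\Omega_{qJ}=\Sigma$ in steps
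\[
\Omega_{i+1}=\Omega_i+\lambda\lambda^\top,
\]
using each $\lambda=\lambda_j/\sqrt J$ exactly $J$ times. At every step $\lambda^\top\Omega_i^{-1}\lambda\le1/16$.

Let $\mathcal P_i$ be the experiment of sampling from $N(0,\Omega_i)$. Proposition \ref{core} with $\kappa=0$, followed by Lemma \ref{lem.sim}(a), gives $\mathcal P_i\preceq\cS[\Omega_{i+1}]$. Each summary vector of $\cS[\Omega_{i+1}]$ has the form in Lemma \ref{lem.sim}(b), with $\Omega=\Omega_i$ and $EU^2\le17/16$. Therefore
\[
\cS[\Omega_i]\preceq\cS[\Omega_{i+1}]\otimes\mathcal P_i\preceq\cS[\Omega_{i+1}]\otimes\cS[\Omega_{i+1}]\preceq\cS[\Omega_{i+1}].
\]
The number of steps is bounded in terms of $M$, so $\cS[\Omega_0]\preceq\cS[\Sigma]=\cS$. \qed

\subsection{Proof of Theorem \ref{thm.log}}

Part I of the preceding proof applies to logistic traits, with means $2\mu_j$. This gives $\cS\preceq\cB$. For $\cB\preceq\cS^+$, it suffices to treat one trait and take products. We drop the trait index.

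Suppose first that $\alpha$ and $\rho$ are known. Apply Proposition \ref{core} with $\Omega=\Sigma$, $\lambda=\Sigma\beta/(4M)$ and $\kappa=4M$. Here $\eta=\rho^2/(16M^2)$ is known and at most $1/16$, so $\cB\preceq\cG$. The factor $a$ in (\ref{stein}) is known and at least $c$. Apply Lemma \ref{lem.sim}(a) with $A_i=(\xi_i+\xi_i')/(4Ma)$, where $\xi_i,\xi_i'$ are independent standard normal variables, and discard the $\xi_i'$. This gives $\cG\preceq\cS$. So for each $\varepsilon>0$ there is $K=K(\varepsilon,M)$ with
\begin{equation}\label{sphere}
r(\cS_{Kn})\le r(\cB_n)+\varepsilon\qquad\text{whenever $\alpha$ and $\rho$ are known.}
\end{equation}

In general, write $\beta=\rho u$ with $u^\top\Sigma u=1$, choosing $u$ arbitrarily if $\rho=0$. Condition on the two extra observations in $\cS_N^+$, and let $(\tilde\alpha,\tilde\rho)$ be their projection on $[-M,M]\times[0,M]$. Define surrogate experiments on the same index set by replacing $(\alpha,\beta)$ with $(\tilde\alpha,\tilde\rho u)$. Inequality (\ref{sphere}) applies to them under the posterior.

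Put $d=|\tilde\alpha-\alpha|+|\tilde\rho-\rho|$, so that $Ed\le2/\sqrt N$. The divergence between Bernoulli laws with logits $v$ and $v'$ is at most $(v-v')^2/8$. Hence $\cB_n$ is within $C\sqrt n\,d$ of its surrogate in total variation. The function $\rho Eh'(\alpha+\rho Z)$ is Lipschitz on $[-M,M]\times[0,M]$, so $\cS_{Kn}$ is within $C\sqrt{Kn}\,d$ of its surrogate. Averaging over the extra observations, which can only lower the risk in $\cB_n$, we find for $N>Kn$ that
\[
r(\cS_N^+)\le r(\cB_n)+\varepsilon+C\sqrt{Kn/N}.
\]
This proves $\cB\preceq\cS^+$. \qed

\subsection{Proof of Theorem \ref{thm.rate}}

Each of our experiments satisfies $\cE^{\otimes48}\preceq\cE$. For $\cB$, $\cS$ and $\cS^+$ this follows by splitting the data, and for $\cL$ and $\cT$ it follows from Theorem \ref{thm.lin}. Hence $\cE^{\otimes48}\preceq\cF$.

Take $\delta>\delta^*(\cE_n)$ and 48 independent estimates, each within $\delta$ of $T$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $\delta$ of $T$ with probability at least $1-e^{-6}$. Following Nemirovski and Yudin (1983), choose an estimate $\widehat T$ that is within $2\delta$ of more than half of the estimates, if there is one. Then $\|\widehat T-T\|\le3\delta$ on that event.

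The Gaussian kernel is positive definite on Hilbert space. So there is a continuous map $\phi$ into the unit sphere of a separable Hilbert space with
\[
\|\phi(u)-\phi(u')\|^2=2-2\exp\Big\{-\frac{\|u-u'\|^2}{2(30\delta)^2}\Big\}.
\]
The estimator $\phi(\widehat T)$ of $\phi(T)$ has quadratic risk at most $0.01+2e^{-6}<0.02$. Definition \ref{order} with $\varepsilon=0.01$ gives an estimator $\widetilde\phi$ in $\cF_N$ with risk at most $0.03$. Thus $\|\widetilde\phi-\phi(T)\|<0.35$ with probability at least $3/4$.

Let $\widetilde T$ be the first point of a fixed dense sequence with $\|\phi(\widetilde T)-\widetilde\phi\|<0.4$, or zero if there is none. On the last event,
\[
\|\phi(\widetilde T)-\phi(T)\|^2<0.75^2<2-2e^{-1/2},
\]
and so $\|\widetilde T-T\|<30\delta$. \qed

\section{Proofs of Rate and Lower Bound Results}

\subsection{Proof of Theorem \ref{thm.sparse}}

By Theorem \ref{thm.rate}, Part 1 follows from an upper bound in $\cL_n$ and a lower bound in $\cS_n$.

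\paragraph{Upper bound.} Let $(\mathbf X,\mathbf Y)$ and $(\mathbf Z,\mathbf W)$ be the two samples, with $\mathbf Y=\mathbf X\beta+\boldsymbol\epsilon$. For a Gaussian design with $M^{-1}I\le\Sigma\le MI$ and $k\log p\le cn$, the Lasso with penalty $C\sqrt{\log p/n}$ satisfies $\|\widehat\beta-\beta\|_1\le Ck\sqrt{\log p/n}$ with probability at least $1-C/p$ (Bickel et al., 2009; Raskutti et al., 2010).

Put $\widehat\mu=\mathbf Z^\top\mathbf W/n$. Let $u\in\R^n$ minimize $\|u\|$ subject to
\[
\|\mathbf X^\top u/n-\widehat\mu\|_\infty\le C\sqrt{\log p/n},
\]
with $u=0$ if there is no solution. Both $\mathbf X^\top\mathbf X\gamma/n$ and $\widehat\mu$ have mean $\Sigma\gamma$, and their entries are averages of sub-exponential variables. By Bernstein's inequality, with probability at least $1-C/p$, the vector $\mathbf X\gamma$ is feasible and $\|u\|^2\le\|\mathbf X\gamma\|^2\le Cn$. The estimator $\widehat\mu^\top\widehat\beta+u^\top(\mathbf Y-\mathbf X\widehat\beta)/n$ has error
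\[
(\widehat\mu-\Sigma\gamma)^\top\beta+u^\top\boldsymbol\epsilon/n+(\widehat\mu-\mathbf X^\top u/n)^\top(\widehat\beta-\beta).
\]
The first term is centred with variance at most $C/n$. On the events above, the same is true of the second term given $u$, because $u$ is independent of $\boldsymbol\epsilon$, and the third term is at most $Ck\log p/n$ in absolute value. Thus $\delta^*(\cL_n)\le C\delta_n$.

\paragraph{Lower bound.} Take $\Sigma=I$. If two priors give constant values of $T$ that differ by $d$, and their mixture laws are at total variation distance below $1/2$, then $\delta^*\ge d/2$.

First take $\gamma=e_1/2$ and $\beta\in\{0,e_1/(2\sqrt n)\}$, where $e_1$ is the first coordinate vector. This gives $\delta^*(\cS_n)\ge1/(8\sqrt n)$.

Next compare $\beta=\gamma=0$ with $\beta=\gamma=v1_Q$. Here $Q$ is a uniformly random set of $k$ coordinates and $4nv^2=(1-2\tau)\log p$. This is the form of prior used by Ma et al.\ (2022). For an independent copy $Q'$, the binomial bound on the hypergeometric moment generating function gives
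\[
1+\chi^2=Ee^{2nv^2|Q\cap Q'|}\le\exp\big(k^2e^{2nv^2}/p\big)\le\exp\big(p^{\tau-1/2}\big).
\]
For large $p$, it follows that $\delta^*(\cS_n)\ge kv^2/2\ge ck\log p/n$.

\paragraph{Logistic traits.} By (\ref{stein}), $\cS_n$ is the summary experiment of a linear model with coefficients $a_1\beta$ and $a_2\gamma$. The first is $k$-sparse. Also $a_j\rho_j=E\{Zh(\alpha_j+\rho_jZ)\}\le1/2$, so these coefficients satisfy (A2). By Part 1, $a_1a_2\beta^\top\Sigma\gamma$ can be estimated at rate $\delta_n$ from $\cS_n$. By Theorem \ref{thm.rate}, it can also be estimated at this rate from $\cB_n$. Since $a_j\ge c$, thresholding the estimate gives the test. \qed

\subsection{Proof of Theorem \ref{thm.neg}}

\paragraph{Part 1.} Take zero intercepts and $\gamma=e_1$. Put $a=Eh'(\sqrt2Z)$. Since $0<a<Eh'(Z)$, there is $b_0\in(0,1)$ with $b_0Eh'(b_0Z)=a$. Let $\beta$ be either $b_0e_1$ or $e_1+u$, where $u_1=0$ and the other entries of $u$ are $\pm(p-1)^{-1/2}$. The genetic covariance is $b_0$ or $1$.

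The probability that $y=1$, given that the first genotype equals $x$, is $h(b_0x)$ in the first case and $Eh(x+Z)$ in the second. These functions differ, since they behave like $e^{b_0x}$ and $e^{x+1/2}$ as $x\to-\infty$. They do not depend on $p$ or $u$, so $\cB_n$ separates the two cases consistently.

On the other hand, $\mu_1$ is $ae_1$ or $a(e_1+u)$. For uniform $u$, the divergence between the two cases in $\cS_N$ satisfies
\[
1+\chi^2=\cosh^{p-1}\{Na^2/(p-1)\}\le\exp\{N^2/(p-1)\}\to1.
\]

\paragraph{Part 2.} Take zero intercepts and $\gamma=0$. Compare $\beta=0$ with $\beta=u$, where $u$ is uniform on $\{\pm p^{-1/2}\}^p$. The measurement of $\rho_1$ in $\cS_n^+$ separates the two cases. In $\cB_N$ the likelihood ratio of one observation is $1+(2y-1)\tanh(X^\top u/2)$. The Gaussian maximal correlation inequality gives $|E\tanh(X^\top u/2)\tanh(X^\top u'/2)|\le|u^\top u'|$. For independent $u,u'$, the variable $\sqrt p\,u^\top u'$ is sub-Gaussian. Hence $1+\chi^2\le Ee^{N|u^\top u'|}\to1$.

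\paragraph{Part 3.} Draw $\beta\sim N(0,I/(4p))$. Then $\|\beta\|^2\to1/4$ in probability, so the prior mass outside the parameter set tends to zero. Given a data set $(\mathbf X,\mathbf Y)$, let $R=Q\mathbf X$, where $Q$ is a function of $\mathbf Y$ with $n-1$ orthonormal rows orthogonal to $\mathbf Y$. Consider the event
\[
\{RR^\top\ge0.9pI\}\cap\{\|R\beta\|^2\le0.2n\}.
\]
For true data, $R$ has independent $N(0,I-\beta\beta^\top)$ rows. Then $RR^\top/p-I\to0$ in operator norm and $\|R\beta\|^2/n\to3/16$, both in probability. The event has probability tending to one.

For simulated data, the law of $\beta$ given the summary data and $R$ is Gaussian with covariance $I/(4p+N)$. If $RR^\top\ge0.9pI$, the conditional covariance of $R\beta$ is eventually at least $0.22I$. By Anderson's inequality, the event has probability at most $P(0.22\chi^2_{n-1}\le0.2n)\to0$. The total variation error averaged over the prior therefore tends to one. \qed

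\section{Proofs of Auxiliary Lemmas}\label{aux}

\subsection{Proof of Lemma \ref{lem.bayes}}

Necessity follows by averaging (\ref{dom}) for the Bayes estimator. For sufficiency, we may assume $\|\widehat T\|\le1$. Let $P_0$ be a probability measure dominating $\cF_N$. The estimators with values in the unit ball form a convex, weakly compact subset of the Hilbert space valued $L^2(P_0)$. On this set the risk at each $\theta$ is convex and norm continuous, hence weakly lower semicontinuous. By the minimax theorem, (\ref{dom}) can be achieved on every finite subset of $\Theta$. By compactness, it can be achieved on $\Theta$. \qed

\subsection{Proof of Lemma \ref{lem.sim}}

(a) Let $\mathbf z$ have rows $z_j^\top$, and let $\widetilde{\mathbf X}$ consist of $m$ panel rows. The matrix $A\mathbf z+(I-AA^\top/N)^{1/2}\widetilde{\mathbf X}$ is Gaussian, and its rows are independent with the required means and covariance.

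(b) Subtract $\mu$ and multiply by $\Omega^{-1/2}$. The component orthogonal to $e$ has exactly the required law, and it is independent of the component along $e$. The latter is $U/\sqrt m$ plus independent $N(0,1/n-1/m)$ noise. It is therefore within $E|U|\sqrt{2n/m}$ of $N(0,1/n-1/m)$. The same bound applies when $U$ is standard normal, which gives the target law. \qed

\subsection{Proof of Lemma \ref{lem.hell}}

Put $R=T-E_\nu T$, so that $\|R\|\le2$. For $u\in L^2(\nu)$, let
\[
\Psi(u)=E_\nu(Ru^2)/(E_\nu u^2)^{1/2},\qquad\Psi(0)=0.
\]
This map is continuous, and away from zero its derivative has norm at most $4+2$. Hence it is 6-Lipschitz. By Bayes' formula, $\Gamma=\int\|\Psi(\sqrt{f_\cdot})\|^2$, and similarly for $\Gamma'$. The claim follows from $(u+v)^2\le2u^2+2v^2$. \qed

\subsection{Proof of Lemma \ref{lem.four}}

We use two standard facts about Hermite expansions (Janson, 1997). Let $G$ be a square integrable complex function of $x$, and let $\Pi_jG$ be its projection on the Hermite polynomials of degree $j$. First, there are symmetric tensors $G_j$, with Frobenius norm $\|G_j\|=\|\Pi_jG\|_{L^2}$, such that for all $t\in\mathbb C^D$
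\[
\mathsf SG(t):=E_x\big\{G(x)e^{x^\top t-t^\top t/2}\big\}=\sum_{j\ge0}\frac{\langle G_j,t^{\otimes j}\rangle}{\sqrt{j!}},
\]
where the pairing is bilinear. For real $t$, $\mathsf SG(t)=E_xG(x+t)$. Second, hypercontractivity gives $\|\Pi_jG\|_{L^4}\le3^{j/2}\|\Pi_jG\|_{L^2}$. By duality,
\begin{equation}\label{hyper}
\|G_j\|\le3^{j/2}\|G\|_{L^{4/3}}.
\end{equation}

Write $s=s(\omega)$, and define
\[
\widehat F=\sum_{j\ge0}(i\omega/\sqrt s)^j\,\Pi_jg.
\]
The series converges in $L^4$ because $3\omega^2<s$. By the Cauchy--Schwarz inequality, every translate of $\widehat F$ is in $L^2$. For every $b\in\R^D$,
\[
E_x\widehat F(x+\sqrt s\,b)=\mathsf Sg(i\omega b)=F(b).
\]
Thus $\widehat F(z)$ is an unbiased estimator of $F(b)$ from $z\sim N(\sqrt s\,b,I_D)$.

To bound its second moment, fix $b$ with $\|b\|^2\le\bar\zeta$. Put $H(x)=\widehat F(x+\sqrt s\,b)$ and $G(x)=g(x)e^{i\omega x^\top b}$. For real $t$,
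\[
\mathsf SH(t)=F(b+t/\sqrt s)=e^{\omega^2\|b\|^2/2}\,e^{\omega^2b^\top t/\sqrt s}\,\mathsf SG(i\omega t/\sqrt s).
\]
Comparing the terms of degree $m$ gives
\[
H_m=e^{\omega^2\|b\|^2/2}\sum_{j+l=m}\frac{\sqrt{m!}}{\sqrt{j!}\,l!}\Big(\frac{i\omega}{\sqrt s}\Big)^j\Big(\frac{\omega^2}{\sqrt s}\Big)^l\,\mathrm{Sym}(G_j\otimes b^{\otimes l}).
\]
Symmetrization does not increase the norm, $m!\le2^mj!\,l!$, and $|G|=|g|$. By (\ref{hyper}),
\[
\|H\|_{L^2}\le\sum_m\|H_m\|\le e^{\omega^2\bar\zeta/2}\|g\|_{L^{4/3}}\sum_{j\ge0}\Big(\frac{6\omega^2}{s}\Big)^{j/2}\sum_{l\ge0}\Big(\frac{2\omega^4}{s}\Big)^{l/2}\le4e^{\omega^2\bar\zeta/2}\|g\|_{L^{4/3}},
\]
since $6\omega^2/s$ and $2\omega^4/s$ are at most $1/4$. Finally, unbiasedness gives
\[
\Cov_\nu\{T,F(b)\}=E\big[\{E(T\mid z)-ET\}\widehat F(z)\big],
\]
and the Cauchy--Schwarz inequality completes the proof. \qed

\end{document}
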